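\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\Ac}{\mathbb{A}}

\title{Policy Iteration in One Inequality: Proving Convergence for Arbitrary Entropy Measures in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chen and Peng (2019), which states that policy iteration with an arbitrary entropy measure converges to the best policy in a prescribed family. The proof rests on one inequality for a policy that is greedy for the supremum of a set of Q-functions. Applied to a single policy, the inequality gives monotone improvement and geometric convergence of the Q-functions. Applied to the whole family, it shows that a greedy policy for the limit is optimal. No Bellman optimality operator, fixed point theorem or repeated expansion of the Bellman equation is needed, and continuous spaces are covered without change. In the tabular case, for a closed family and a continuous entropy, the action probabilities also converge for almost every reward function. A two-state example shows that the conditions left implicit in the original statement cannot simply be dropped.
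\end{abstract}

\section{Introduction}

Maximum entropy reinforcement learning (RL) rewards an agent for keeping its behavior random as well as for solving its task. A prominent example is Soft Actor-Critic (SAC), whose design is based on policy iteration with Shannon entropy \citep{haarnoja}. To accommodate other measures, such as those of Tsallis and R\'enyi, \citet{chen} let each improvement step maximize the expected Q-value plus an arbitrary entropy term over a policy family $\Pi$. Their main theorem (their Proposition~3) asserts that this algorithm converges to some $\pi^*\in\Pi$ with $Q^{\pi^*}\geq Q^{\pi}$ for all $\pi\in\Pi$.

Their argument has three parts: convergence of policy evaluation, an infinite expansion of the Bellman equation to show improvement, and a second expansion to show optimality. It also takes for granted that the policies have a limit in $\Pi$ that is greedy for its own Q-function. Classical dynamic programming offers a rigorous alternative, but first has to construct and analyze the Bellman optimality operator.

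In this paper, we derive the theorem from a single lemma, proved by a chain of three inequalities and the fact that $x\leq\gamma x$ implies $x\leq0$. The argument needs neither a concave entropy nor a convex policy family, and it extends the theorem from the tabular case to general spaces. We then examine separately whether the action probabilities converge along with the Q-functions. Without further conditions this is false, even for Shannon entropy, but we show that it is true in the standard cases.

\section{Related Work}

Our proof is connected to three lines of research: \emph{maximum entropy RL}, \emph{contraction arguments in dynamic programming}, and \emph{performance bounds for greedy policies}.

In the first line, the proof of \citet{chen} follows that of \citet[Theorem~1]{haarnoja}. \citet{lee} treat Tsallis entropy through optimality conditions for a concave program, and \citet{geist} treat strongly convex regularizers through the Legendre--Fenchel transform. Our main argument, in comparison, uses only that the entropy is bounded and measurable.

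The second line goes back to \citet{blackwell} and \citet{denardo}, and supplies the simplest rigorous proof that we know of. It appears in textbooks (\citealp[Chapter~6]{puterman}; \citealp[Chapter~2]{bertsekas}), and recent accounts of its convergence step include \citet[Proposition~B.2]{grand} and \citet[Theorem~B.1]{nanda}. It applies here once the entropy is regarded as part of the reward. \citet{kozen} streamline such arguments by metric coinduction, and \citet{sargent} replace the metric by order assumptions. Unlike these works, we do not use an optimality operator. The rate $\gamma^k$ and the limit point argument in Proposition~\ref{prop-main}(iii) are classical.

The third line contains the closest precedents for our lemma. Placing the greedy inequality between two Bellman backups is the standard way to bound the loss of a greedy policy (\citealp{singh}; \citealp[Proposition~6.1]{ndp}). Acting greedily for the maximum of finitely many Q-functions is the generalized policy improvement of \citet{barreto}, extended to Shannon entropy by \citet{hunt}. We borrow both ideas. Our contribution is to observe that a one-sided form of the first, applied to arbitrary suprema as in the second, proves the whole convergence theorem.

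\section{Preliminaries}

This section fixes the notation and verifies the two elementary facts on which the proof relies.

\subsection{The Reinforcement Learning Problem}

The state space $\St$ and the action space $\Ac$ are measurable spaces. The problem is \emph{tabular} when both are finite. Taking action $a$ in state $s$ earns a bounded measurable reward $r(s,a)$ and leads to a state drawn from the kernel $P(s,\cdot,a)$. The discount factor is $\gamma\in[0,1)$. A policy $\pi$ is a kernel that assigns an action distribution $\pi(s,\cdot)$ to each state, and $\Pi$ is any nonempty family of policies.

Inequalities between functions are pointwise. For bounded functions $F,G$ on $\St\times\Ac$ we write
\[
d(F,G)=\sup_{s,a}\,\bigl(F(s,a)-G(s,a)\bigr).
\]
This number is finite and may be negative.

\subsection{A General Entropy Learning Framework}

Let $\Ent$ be any entropy measure, with a real weight $\alpha$. Following \citet[Appendix~C]{chen}, we take the entropy to be bounded: $\Ent(\pi(s,\cdot))$ is measurable in $s$ and bounded over $s\in\St$ and $\pi\in\Pi$. The Q-functions
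\begin{equation}
Q^{\pi}(s,a)=\mathbb{E}_{\pi}\Bigl[\,\sum_{t=0}^{\infty}\gamma^t\bigl(r(s_t,a_t)+\gamma\alpha\Ent(\pi(s_{t+1},\cdot))\bigr)\Bigm| s_0=s,\ a_0=a\Bigr]
\label{eq-q}
\end{equation}
are then measurable and uniformly bounded. For a bounded measurable $F$, the Bellman backup operator $\T^{\pi}$ is given by
\[
\T^{\pi}F(s,a)=r(s,a)+\gamma\E_{s'\sim P(s,\cdot,a)}V_F^{\pi}(s'),
\qquad
V_F^{\pi}(s)=\E_{a\sim\pi(s,\cdot)}F(s,a)+\alpha\Ent(\pi(s,\cdot)).
\]
The two facts we need are
\begin{align}
Q^{\pi}&=\T^{\pi}Q^{\pi}, \label{eq-fix}\\
\T^{\pi}F&\leq\T^{\pi}G+\gamma\,d(F,G). \label{eq-shift}
\end{align}
For \eqref{eq-fix}, split off the term $t=0$ of \eqref{eq-q} and condition on $(s_1,a_1)$. For \eqref{eq-shift}, note that the reward and the entropy cancel in $\T^{\pi}F-\T^{\pi}G$, leaving $\gamma$ times an average of $F-G$.

\section{Convergence of Policy Iteration for Arbitrary Entropy Measures}

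Policy iteration alternates between two steps. The \emph{evaluation} step applies $\T^{\pi}$ repeatedly to a bounded measurable function. Its limit is $Q^{\pi}$, since \eqref{eq-fix} and \eqref{eq-shift} give $\|\T^{\pi}F-Q^{\pi}\|_\infty\leq\gamma\|F-Q^{\pi}\|_\infty$. The \emph{improvement} step of \citet{chen} takes $Q=Q^{\pi}$ and solves
\begin{equation}
\max_{\rho\in\Pi}V_Q^{\rho}(s)\quad\text{for all }s\in\St.
\label{eq-improve}
\end{equation}
For any bounded measurable $Q$, we call $\rho\in\Pi$ \emph{greedy for $Q$} if it attains this maximum at every state. Such a policy satisfies
\begin{equation}
\T^{\pi}Q\leq\T^{\rho}Q\quad\text{for all }\pi\in\Pi.
\label{eq-greedy}
\end{equation}
A \emph{run} of the algorithm is a sequence $\pi_0,\pi_1,\ldots$ in $\Pi$ in which each $\pi_{k+1}$ is greedy for $Q^{\pi_k}$. Ties may be broken in any way. Our analysis of runs is contained in Lemma~\ref{lem} (see Appendix~A for proof).

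\begin{lemma}\label{lem}
Let $\Sigma\subseteq\Pi$ be nonempty, let $Q=\sup_{\sigma\in\Sigma}Q^{\sigma}$ be measurable, and let $\rho$ be greedy for $Q$. Then
\[
Q^{\pi}-Q^{\rho}\leq\gamma\,d(Q^{\pi},Q)\quad\text{for every }\pi\in\Pi.
\]
\end{lemma}

The choices $\Sigma=\{\pi_k\}$ and $\Sigma=\Pi$ yield the main theorem (see Appendix~B for proof).

\begin{proposition}\label{prop-main}
Let $\pi_0,\pi_1,\ldots$ be any run, and put $Q^*=\sup_{\pi\in\Pi}Q^{\pi}$.
\begin{enumerate}
\item[(i)] The functions $Q^{\pi_k}$ are nondecreasing in $k$, and $0\leq Q^*-Q^{\pi_k}\leq\gamma^k d(Q^*,Q^{\pi_0})$.
\item[(ii)] Let $\pi^*\in\Pi$ be any solution of \eqref{eq-improve} for $Q=Q^*$. Then $Q^{\pi_k}\to Q^{\pi^*}$ uniformly, and
\[
Q^{\pi^*}(s,a)\geq Q^{\pi}(s,a)\quad\text{for all }\pi\in\Pi,\ s\in\St,\ a\in\Ac.
\]
\item[(iii)] Suppose that the problem is tabular, $\Pi$ is closed and $\Ent$ is continuous. Then such a solution exists, and every limit point of $(\pi_k)$ is one. If the solution is unique, then $\pi_k\to\pi^*$.
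\end{enumerate}
\end{proposition}

Part (ii) needs the maximum in \eqref{eq-improve} to be attained at $Q^*$. This is no loss relative to \citet{chen}, for two reasons. First, their proof already presumes a policy $\bar\pi\in\Pi$ that is greedy for $Q^{\bar\pi}$. The constant sequence $\bar\pi,\bar\pi,\ldots$ is then a run, so $Q^{\bar\pi}=Q^*$ by (i), and $\bar\pi$ is greedy for $Q^*$. Second, attainment is necessary whenever the algorithm can be started from every member of $\Pi$. Indeed, if $\Pi$ has an optimal member, one improvement step from it produces a greedy policy for $Q^*$. Part (ii) therefore applies in every case in which the algorithm is well defined and their conclusion is true.

For comparison, the classical proof of (i) and (ii) has five stages. It (1) shows that $\T=\sup_{\pi}\T^{\pi}$ is a contraction of a complete function space, (2) obtains a fixed point from Banach's theorem, (3) identifies that fixed point with $\sup_\pi Q^\pi$ and with the Q-function of a greedy policy, (4) proves a policy improvement theorem, and (5) compares each policy update with an application of $\T$. Here stages (1) and (2) disappear, stages (4) and (5) become one calculation, and a second use of that calculation replaces stage (3). There is also no need to check that $\T$ preserves measurability, which requires additional hypotheses in general spaces.

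\section{Convergence of the Action Probabilities}

The proof of the main theorem does not depend on this section. Its purpose is to show how often the uniqueness in Proposition~\ref{prop-main}(iii) holds, and what can happen when attainment or uniqueness fails.

\subsection{Establishing Convergence for Shannon, Tsallis and R\'enyi Entropy}

Shannon entropy and Tsallis entropy with index $q>1$ are strictly concave, so for $\alpha>0$ they fall under case (a) below. R\'enyi entropy need not be concave, but it is continuous and falls under case (b) (see Appendix~C for proof).

\begin{proposition}\label{prop-unique}
Suppose that the problem is tabular, $\Pi$ is closed and $\Ent$ is continuous. Every run satisfies $\pi_k\to\pi^*$ for an optimal $\pi^*\in\Pi$ in each of the following cases.
\begin{enumerate}
\item[(a)] The family $\Pi$ is convex and $\alpha\Ent$ is strictly concave.
\item[(b)] The reward $r\in\mathbb{R}^{\St\times\Ac}$ lies outside a Lebesgue null set that depends only on $P,\gamma,\alpha,\Ent$ and $\Pi$.
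\end{enumerate}
\end{proposition}

\subsection{Building Counterexamples to Unconditional Convergence}

Neither the existence of $\pi^*$ nor the convergence of action probabilities follows from the mere fact that the algorithm is well defined (see Appendix~D for proof).

\begin{proposition}\label{prop-example}
For every $\gamma\in(0,1)$ there is a problem with two states, three actions, Shannon entropy and $\alpha=1$, together with families $\Pi_1$ and $\Pi_2$, such that the improvement step is solvable from every member of either family, and:
\begin{enumerate}
\item[(a)] $\Pi_1$ contains no optimal policy;
\item[(b)] $\Pi_2$ is closed and has a run whose action probabilities do not converge, although every step of that run has exactly one solution.
\end{enumerate}
\end{proposition}

Hence the statement of \citet{chen} has to be read with an attainment condition, and with convergence measured by Q-functions unless a further condition such as uniqueness holds. Proposition~\ref{prop-main} proves it in this form.

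\section{Conclusions}

We have shown that monotone improvement, geometric convergence and optimality of the limit all follow from one inequality, for any bounded entropy measure and any policy family. In tabular problems with a closed family and a continuous entropy, the action probabilities converge for almost every reward, though not for every reward. Our counterexample uses a restricted family. We have not determined whether R\'enyi entropy over the family of all policies, with a fixed rule for breaking ties, can also produce a run that fails to converge.

\section*{Appendix A}

Here we derive Lemma~\ref{lem} from \eqref{eq-fix}, \eqref{eq-shift} and \eqref{eq-greedy}.

\begin{proof}
Put $x=d(Q,Q^{\rho})$. For every $\pi\in\Pi$,
\begin{align*}
Q^{\pi}
&\leq\T^{\pi}Q+\gamma\,d(Q^{\pi},Q) &&\text{by \eqref{eq-fix} and \eqref{eq-shift} for $\pi$}\\
&\leq\T^{\rho}Q+\gamma\,d(Q^{\pi},Q) &&\text{by \eqref{eq-greedy}}\\
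&\leq Q^{\rho}+\gamma x+\gamma\,d(Q^{\pi},Q) &&\text{by \eqref{eq-shift} and \eqref{eq-fix} for $\rho$.}
\end{align*}
For $\pi\in\Sigma$ the last term is at most $0$, so the supremum over $\Sigma$ gives $Q\leq Q^{\rho}+\gamma x$, that is, $x\leq\gamma x$. Hence $x\leq0$, and $\gamma x$ can be deleted from the last line.
\end{proof}

\section*{Appendix B}

Here we obtain Proposition~\ref{prop-main} by using Lemma~\ref{lem} twice.

\begin{proof}
(i) With $\Sigma=\{\pi_k\}$, the lemma reads
\[
Q^{\pi}-Q^{\pi_{k+1}}\leq\gamma\,d(Q^{\pi},Q^{\pi_k})\quad\text{for all }\pi\in\Pi.
\]
Taking $\pi=\pi_k$ gives monotonicity. Taking the supremum over $\pi,s,a$ gives $d(Q^*,Q^{\pi_{k+1}})\leq\gamma\,d(Q^*,Q^{\pi_k})$, and hence the rate. In particular, $Q^*=\lim_kQ^{\pi_k}$ is measurable.

(ii) With $\Sigma=\Pi$, the lemma reads
\[
Q^{\pi}-Q^{\pi^*}\leq\gamma\,d(Q^{\pi},Q^*)\leq0\quad\text{for all }\pi\in\Pi.
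\]
Thus $Q^{\pi^*}=Q^*$, which is the uniform limit found in (i).

(iii) The family $\Pi$ is compact, so $(\pi_k)$ has limit points and they lie in $\Pi$. Let $\pi_{k+1}\to\bar\pi$ along a subsequence. For every $\pi\in\Pi$, passing to the limit in $V^{\pi_{k+1}}_{Q^{\pi_k}}\geq V^{\pi}_{Q^{\pi_k}}$ gives $V^{\bar\pi}_{Q^*}\geq V^{\pi}_{Q^*}$. So $\bar\pi$ is greedy for $Q^*$. Finally, a sequence in a compact set converges if it has only one limit point.
\end{proof}

\paragraph{Remark.} The bound on the entropy may depend on the policy. The proofs above need only that each $Q^{\pi}$ and $Q^*$ are bounded. Greediness of $\pi_1$ gives $\alpha\Ent(\pi(s,\cdot))\leq\alpha\Ent(\pi_1(s,\cdot))+2\|Q^{\pi_0}\|_\infty$ for all $\pi\in\Pi$, which bounds $Q^*$ from above, while $Q^*\geq Q^{\pi_0}$. In the tabular case, (i) and (ii) therefore hold for every real-valued $\Ent$.

\section*{Appendix C}

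Here we prove Proposition~\ref{prop-unique}. Case (b) uses the familiar principle that a maximizer is unique where the maximum is differentiable. We also use two standard facts \citep{evans}: a Lipschitz function $\mathbb{R}^n\to\mathbb{R}$ is differentiable outside a Lebesgue null set (Rademacher's theorem), and a Lipschitz map $\mathbb{R}^n\to\mathbb{R}^n$ sends null sets to null sets.

\begin{proof}
By Proposition~\ref{prop-main}(iii), it suffices to show that at most one policy is greedy for $Q^*$.

(a) If two greedy policies differed at a state $s$, their average would belong to $\Pi$ and would have a strictly larger objective in \eqref{eq-improve} at $s$.

(b) For $Q\in\mathbb{R}^{\St\times\Ac}$, define
\[
f_s(Q)=\max_{\pi\in\Pi}V^{\pi}_Q(s),
\qquad
\Phi(Q)(s,a)=Q(s,a)-\gamma\sum_{s'}P(s,s',a)f_{s'}(Q).
\]
These maps are Lipschitz and do not depend on $r$. The set $N$ on which some $f_s$ is not differentiable is therefore null, and so is $\Phi(N)$.

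Suppose that $\rho$ is greedy for some $Q\notin N$. The affine function $F\mapsto V^{\rho}_F(s)$ lies below $f_s$ and touches it at $Q$, so their gradients agree there. This determines $\rho(s,a)=\partial f_s(Q)/\partial Q(s,a)$, so $\rho$ is unique.

Now take any run for a reward $r\notin\Phi(N)$. Proposition~\ref{prop-main} provides a policy $\pi^*$ that is greedy for $Q^*$ and satisfies $Q^{\pi^*}=Q^*$. For this policy, \eqref{eq-fix} says exactly that $r=\Phi(Q^*)$. Hence $Q^*\notin N$.
\end{proof}

\section*{Appendix D}

Here we construct the problem of Proposition~\ref{prop-example}.

\begin{proof}
Take states $y,z$, actions $0,1,2$, and $r\equiv0$. The state $z$ is absorbing. At $y$, action $0$ stays at $y$, while actions $1$ and $2$ lead to $z$. For $p\in[0,1]$ and $j\in\{1,2\}$, let $\mu_{p,j}$ be the policy that takes action $0$ at $z$, and at $y$ takes action $0$ with probability $p$ and action $j$ otherwise. Write
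\[
h(p)=-p\log p-(1-p)\log(1-p),\qquad v(p)=\frac{h(p)}{1-\gamma p}.
\]
By \eqref{eq-q}, $Q^{\mu_{p,j}}(y,0)=\gamma v(p)$, and all other Q-values vanish.

All these policies agree at $z$, so only $y$ matters in \eqref{eq-improve}. In the improvement step from $\mu_{p,j}$, a candidate $\mu_{u,i}$ has objective $h(u)+\gamma u\,v(p)$. This equals $v(p)$ at $u=p$, and its unique maximizer over $[0,1]$ is
\[
g(p)=\frac{1}{1+e^{-\gamma v(p)}}.
\]
Set $p_0=0$ and $p_{k+1}=g(p_k)$, so that $p_1=1/2>p_0$. If $p_{k+1}>p_k$, uniqueness of the maximizer gives
\[
h(p_{k+1})+\gamma p_{k+1}v(p_k)>v(p_k).
\]
This rearranges to $v(p_{k+1})>v(p_k)$, which implies $p_{k+2}>p_{k+1}$. By induction, both $p_k$ and $v(p_k)$ increase strictly. Since $v$ is bounded, $p_\infty=\lim_kp_k<1$.

Let $\pi_k=\mu_{p_k,1}$ for even $k$ and $\pi_k=\mu_{p_k,2}$ for odd $k$. Define
\[
\Pi_1=\{\pi_k:k\geq0\},\qquad \Pi_2=\Pi_1\cup\{\mu_{p_\infty,1},\mu_{p_\infty,2}\}.
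\]
In either family, $\pi_{k+1}$ is the only member with $u=g(p_k)$, so it is the unique greedy policy for $Q^{\pi_k}$. The family $\Pi_2$ is the closure of $\Pi_1$. By compactness and continuity, the improvement step is also solvable from its two additional members.

Since $Q^{\pi_k}(y,0)$ increases strictly, no member of $\Pi_1$ is optimal, which proves (a). In $\Pi_2$, the run $(\pi_k)$ has the two distinct limit points $\mu_{p_\infty,1}$ and $\mu_{p_\infty,2}$, which proves (b).
\end{proof}

\end{document}
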